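# Stationary Markov perfect equilibria with public randomization in generic discounted mean-field games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study infinite-horizon discounted mean-field games in discrete time, with finitely many types and actions, and with rewards and transitions that are continuous in the population state. We prove that a residual set of these games, in the uniform topology on rewards and transitions jointly, have a stationary Markov perfect equilibrium (MPE) with public randomization. A player uses only her type, the current population state and a current payoff-irrelevant signal. The value function is continuous, and it is the uniform limit of values of exact stationary MPE of the $N$-player games with the same signal. We assume no monotonicity and allow every discount factor in $(0,1)$. Two examples show that the qualifications are needed. Without the signal, an open set of games has no MPE. With the signal, there is a transition kernel for which an open set of rewards gives no MPE.

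## I. Introduction

Energy markets, communication networks and epidemics involve many strategic agents who react to a publicly observed aggregate. In such systems one would like an equilibrium to be a single rule, which tells an agent what to do given her own state and the present state of the population.

For dynamic games in the sense of Shapley [2], this is the Markov perfect equilibrium of Maskin and Tirole [3]. For large populations, the natural model is the mean-field game of Huang, Malhamé and Caines [4] and Lasry and Lions [5]. Vasal [1] brought the two together for finite types and actions. He characterized MPE by a fixed-point equation on the simplex of population states, a discrete-time master equation.

This characterization is useful only if the equation can be solved. Theorem 5 of [1] asserts that continuity of the data suffices, citing Doncel, Gast and Gaujal [6]. However, the equilibria of [6], like those of Saldi, Başar and Raginsky [7], are constructed for one initial distribution at a time. Two equilibrium paths can reach the same population state with incompatible expectations, and then they cannot come from one rule. We show that this happens on an open set of games, so the assertion is false.

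In this paper we prove an infinite-horizon existence theorem to take its place. We let players observe a public signal, drawn afresh each period, which affects neither rewards nor transitions. For a residual set of continuous games there is then an exact stationary MPE with a continuous value function. This function is also the uniform limit of values of exact stationary equilibria of the finite-player games (Theorem 3). The signal cannot be dropped, and it is not enough to perturb rewards alone (Theorem 4).

Global results for master equations usually rely on monotonicity [8], [9] or on a potential [10]. Without such structure, Höfer, Soner and Yılmaz [11] obtain discrete-time mean-field MPE and finite-player convergence for short horizons and small time steps. Iseri and Zhang [12] and Averboukh and Mayorga [13] replace the value function by a set of values. Lacker [14] shows that limits of closed-loop equilibria can be random without common noise. Neumann [15] proves generic robustness of steady states, which prescribe behavior at one population state.

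For stochastic games, Nowak and Raghavan [16] and Duffie et al. [17] obtain stationary equilibria with public randomization, and we use their convexification. These results, and their extension by He and Sun [18], require absolutely continuous transitions. A mean-field state moves deterministically, and for deterministic transitions Levy [19] gave a stochastic game in which public randomization does not restore existence. In competitive economies, Kubler and Schmedders [20] exhibit the conflict of expectations described above, and Citanna and Siconolfi [21] prove generic existence of recursive equilibria for certain overlapping-generations models. We know of no earlier generic existence theorem for stationary MPE of mean-field games.

The difficulty is that there is no last period from which to start a recursion, and the one-step operator is neither compact nor contracting. Our construction uses the following alternative. Where some type is indifferent, a small change in its mixing moves the next population state along a segment, and the position on that segment can record the intended continuation. Where no type is indifferent, values are propagated by a contraction. Recording information in small changes of play is a known device in repeated games [22]. Here, players who have no choice can also land on the recording states, and most of the work consists in repairing their incentives.

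Section II gives the model and Section III the method. Section IV proves existence, Section V gives the examples, and Section VI concludes. The longer proofs are in the appendices.

### A. Notation

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the maximum norm of a vector or the supremum of that norm over a function's domain. The convex hull is $\mathrm{co}$, and $\mathbf 1_x$ is the $x$-th unit vector. Weights $\mu_i$ are finitely many, nonnegative and sum to one. For population states, interiors, boundaries, null sets and the open balls $D(y,r)$ refer to the affine hull of the simplex.

## II. Model and Background

Fix a set $\mathcal X$ of $n\ge2$ types, a finite action set $\mathcal A$ and $\delta\in(0,1)$. Population states lie in the simplex $\mathcal Z=\mathcal P(\mathcal X)$, of dimension $d=n-1$.

A *game* $G=(R,Q)$ consists of a reward $R(x,a,z)$ and a kernel $Q(\cdot|x,a,z)\in\mathcal Z$, both continuous in $z$. This is assumption (A1) of [1]. With the uniform distance on $(R,Q)$, the games form a complete metric space $\mathcal G$. A subset is *residual* if it contains a countable intersection of dense open sets. Residual sets are dense.

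A player of type $x_t$ who takes action $a_t$ receives $R(x_t,a_t,z_t)$, and her next type has law $Q(\cdot|x_t,a_t,z_t)$. She maximizes $\mathbb E\sum_{t\ge1}\delta^{t-1}R(x_t,a_t,z_t)$. A *prescription* is an element of $\Gamma=\mathcal P(\mathcal A)^{\mathcal X}$. If the population follows $\gamma$, its next state is
$$\phi(z,\gamma)=\sum_{x,a}z(x)\gamma(a|x)Q(\cdot|x,a,z).$$
For pure $\gamma$ we write $f_\gamma(z)=\phi(z,\gamma)$.

For a continuation vector $w\in\mathbb R^n$, put
$$L_zw(x,a)=R(x,a,z)+\delta\langle Q(\cdot|x,a,z),w\rangle,\qquad B(z,w)(x)=\max_aL_zw(x,a).$$
Then $\|B(z,w)-B(z,w')\|\le\delta\|w-w'\|$. For $u\in\mathbb R^{\mathcal X\times\mathcal A}$, let $BR(u)$ be the set of prescriptions under which each type $x$ uses only maximizers of $u(x,\cdot)$. The successors compatible with $w$ form the polytope
$$\Phi(z,w)=\{\phi(z,\gamma):\gamma\in BR(L_zw)\}.$$
We call $w$ *tied at $z$* if $BR(L_zw)$ is not a singleton.

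### A. Solution concept: MPE

Before acting in period $t$, all players see a signal $\xi_t$. The signals are independent and uniform on $[0,1]$. A Markov profile is a sequence of Borel maps $\theta_t:\mathcal Z\times[0,1]\to\Gamma$, and it generates $z_{t+1}=\phi(z_t,\theta_t[z_t,\xi_t])$.

The profile is an *MPE* if, from every $(t,z_t,\xi_t,x_t)$, following it is optimal among all history-dependent strategies for a player who takes the population process as given. It is *stationary* if $\theta_t$ does not depend on $t$. It is *signal-free* if it ignores $\xi_t$. The signal-free case is the notion of [1], and for it we do not require measurability.

Each player faces a discounted Markov decision problem. By Bellman's equation, a profile is an MPE if and only if there are uniformly bounded value functions $V_t:\mathcal Z\to\mathbb R^n$ such that, with $y=\phi(z,\theta_t[z,\xi])$,
$$\theta_t[z,\xi]\in BR(L_zV_{t+1}(y)),\qquad V_t(z)=\int_0^1B(z,V_{t+1}(y))\,d\xi. \tag{1}$$

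In the $N$-player game, $z_t$ is the empirical distribution of types and lies in a finite set $\mathcal Z_N$. Actions and transitions are conditionally independent across players. If her opponents follow a common stationary rule, a player faces a Markov decision problem with state $(z_t,\xi_t,x_t)$. The rule is a symmetric stationary MPE if it is optimal in that problem from every state.

## III. A Methodology to Construct MPE

### A. The fixed-point equation

For continuous $V:\mathcal Z\to\mathbb R^n$, consider
$$V(z)\in\mathcal TV(z):=\mathrm{co}\{B(z,V(y)):y\in\Phi(z,V(y))\}\qquad\text{for all }z\in\mathcal Z. \tag{2}$$
Without the convex hull, this is the infinite-horizon equation of [1].

**Theorem 1.** *Every continuous solution of (2) is the value function of a stationary MPE.*

*Proof.* By Carathéodory's theorem, $n+1$ weights $\mu_i$ and prescriptions $\gamma_i$ suffice to represent $V(z)$ in (2). The set of such tuples $(z,(\mu_i,\gamma_i)_i)$ is compact, so it has a Borel selection in $z$. Split $[0,1]$ into intervals of lengths $\mu_i(z)$, and prescribe $\gamma_i(z)$ on the $i$-th interval. Then (1) holds. ∎

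### B. Stable tubes

A *tube* $\mathcal U=(c,h)$ is a pair of continuous maps $c:\mathcal Z\to\mathbb R^n$ and $h:\mathcal Z\to(0,\infty)$. For real $s$, put
$$\mathcal U^s(z)=\{w:\|w-c(z)\|\le h(z)+s\},\qquad \mathcal U(z)=\mathcal U^0(z).$$
A *$\zeta$-test at $z$* is a pair of continuous maps $W:\Gamma\to\mathbb R^n$ and $e:\Gamma\to\mathbb R^{\mathcal X\times\mathcal A}$ with $W(\gamma)\in\mathcal U^\zeta(\phi(z,\gamma))$ and $\|e\|\le\zeta$. Its *equilibria* are the solutions of $\gamma\in BR(L_zW(\gamma)+e(\gamma))$.

The tube is *$\zeta$-stable at $z$* if every $\zeta$-test has equilibria $\gamma_i$ and weights $\mu_i$ such that
$$\sum_i\mu_iB(z,w_i)\in\mathcal U^{-\zeta}(z) \tag{3}$$
for all choices of vectors $w_i$ with

- $w_i=W(\gamma_i)$ if $\gamma_i$ is not pure;
- $w_i\in\mathcal U^\zeta(\phi(z,\gamma_i))$ if $\gamma_i$ is pure.

This property persists when $\zeta$ decreases. The tube is *stable* for $G$ if at each $z$ it is $\zeta$-stable for some $\zeta>0$.

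For $q>0$, let $\mathcal G_q$ be the open set of games in which every entry of $Q$ exceeds $q$ and
$$(R(x,a,z),Q(\cdot|x,a,z))\ne(R(x,a',z),Q(\cdot|x,a',z))\quad\text{for all }x,\ z\text{ and }a\ne a'.$$

**Lemma 1.** *(a) Every game has a stable tube. (b) If a tube is stable for $G$, one $\zeta>0$ works for all $z$ and all games near $G$. (c) The set $\bigcup_q\mathcal G_q$ is dense.*

*Proof.* (a) Take $c=0$, $h=(\|R\|+1)/(1-\delta)$ and $\zeta=1/2$. Every test has an equilibrium by Kakutani's theorem, and $\|R\|+\delta(h+\zeta)\le h-\zeta$.

(b) Suppose the tube is $\zeta$-stable for $(G,z)$. For $(G',z')$ nearby, a $\zeta/2$-test $(W,e)$ yields the $\zeta$-test $(W,e+L'_{z'}W-L_zW)$ for $(G,z)$, with the same equilibria. By continuity, (3) gives $\zeta/2$-stability for $(G',z')$. Now use compactness of $\mathcal Z$.

(c) Approximate the game by polynomial data with $Q>0$. To each pair $(R(x,a,\cdot),Q(\cdot|x,a,\cdot))$ add a small constant whose second component sums to zero. These constants range over a space of dimension $d+1$, in which a polynomial image of $\mathcal Z$ is null. Almost every choice therefore works. ∎

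### C. Making a tube thinner

An *$\varepsilon$-option* for $V$ at $z$ is a pair $(y,w)$ with $y\in\Phi(z,w)$ and $\|w-V(y)\|<\varepsilon$. Let $\mathcal T_\varepsilon V(z)$ be the set of $v$ such that
$$\Big\|v-\sum_i\mu_iB(z,w_i)\Big\|<\varepsilon$$
for some weights $\mu_i$ and $\varepsilon$-options $(y_i,w_i)$. An *$\varepsilon$-solution* is a continuous $V$ with $V(z)\in\mathcal T_\varepsilon V(z)$ for all $z$.

**Lemma 2.** *Let $(c,h)$ be stable for $G\in\mathcal G_q$, and let $0<\varepsilon<1$. Some game in $\mathcal G_q$ within $\varepsilon$ of $G$ has an $\varepsilon$-solution $V$ with $\|V-c\|\le4\|h\|/(1-\delta)$.*

*Proof.* See Appendix B. ∎

**Lemma 3.** *Let $V$ be an $\varepsilon$-solution for $G\in\mathcal G_q$, and put $H=17\varepsilon/(1-\delta)$. Some game in $\mathcal G_q$ within $2H$ of $G$ has a stable tube $(c,h)$ with $\|c-V\|\le2H$ and $\|h\|\le H$.*

*Proof.* See Appendix C. ∎

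**Theorem 2.** *Let $(c,h)$ be stable for every game in a nonempty open set $O\subset\mathcal G_q$, and let $\varepsilon>0$. There are a nonempty open set $O'\subset O$ and a tube $(c',h')$, stable for every game in $O'$, such that*
$$\|h'\|\le\varepsilon,\qquad\|c'-c\|\le\frac{4\|h\|}{1-\delta}+\varepsilon.$$

*Proof.* Start from any game in $O$. Apply Lemmas 2 and 3 with a tolerance so small that $2H\le\varepsilon$ and the resulting game lies in $O$. Then apply Lemma 1(b). ∎

## IV. Existence

**Theorem 3.** *Fix $\mathcal X$, $\mathcal A$ and $\delta\in(0,1)$. There is a residual subset of $\mathcal G$ in which every game has a continuous function $V:\mathcal Z\to\mathbb R^n$ with the following properties.*

*(a) $V$ solves (2), and so is the value function of a stationary MPE with public signals.*

*(b) For all large $N$, the $N$-player game with public signals has an exact symmetric stationary MPE whose value $V^N$ satisfies*
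$$\max_{z\in\mathcal Z_N}\ \max_{x:\,z(x)>0}|V^N(z)(x)-V(z)(x)|\longrightarrow0.$$

*Proof.* We use the Banach–Mazur theorem [23, Theorem 8.33]. Two players alternately choose a decreasing sequence of nonempty open sets. A set is residual if the second player can force the intersection to lie inside it.

On her first move, the second player uses Lemma 1 to choose an open subset of some $\mathcal G_q$ on which one tube $(c_1,h_1)$ is stable. On move $k+1$ she applies Theorem 2 inside her opponent's set, with $\varepsilon=2^{-k}$, and obtains $(c_{k+1},h_{k+1})$. Then
$$\|h_{k+1}\|\le2^{-k},\qquad\|c_{k+1}-c_k\|\le\frac{4\|h_k\|}{1-\delta}+2^{-k}.$$
So $c_k$ converges uniformly to a continuous function $V$.

Let $G$ lie in the intersection. All these tubes are stable for $G$. The test $W(\gamma)=c_k(\phi(z,\gamma))$, $e=0$ shows that $\mathcal Tc_k(z)$ contains a point within $\|h_k\|$ of $c_k(z)$. Represent that point by $n+1$ weights and prescriptions, and pass to a subsequence along which they converge. Since $BR$ has closed graph, $V(z)\in\mathcal TV(z)$. This proves (a). Appendix D proves (b) for the same $G$ and $V$. ∎

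## V. Examples: Why the Qualifications Are Needed

**Theorem 4.** *Let $\delta\in(0,1)$ and $\mathcal A=\{0,1\}$.*

*(a) With two types, there is a nonempty open set of games with no signal-free MPE, stationary or not.*

*(b) With three types, there are a kernel $Q$ and a nonempty open set of continuous rewards for which no MPE exists, stationary or not, even with public signals.*

### A. Proof of part (a)

Let the types be $0$ and $1$, and identify $z$ with the mass of type $1$. Put $b=\delta/10$ and
$$Q(1|x,a,z)=l(z)+\frac{a+x-z}{10},\qquad R(x,a,z)=x\,r(z)-ab\,k(z).$$
Define $l,k,r$ by the table, and extend them continuously with $0.4\le l\le0.75$ and $|r|\le1$.

| State | $l$ | $k$ | $r$ |
|---|---|---|---|
| $z\in[0.1,0.2]$ | $0.4+(z-0.15)/4$ | $b/2$ | $0$ |
| $z=0.3$ | $0.5$ | $-b/2$ | $0$ |
| $z=0.5+s/20$, $s\in[-3,3]$ | $0.7$ | $s$ | $0$ |
| $z\in[0.7,0.8]$ | $0.75$ | $2$ | $20(z-0.75)$ |

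A *path* is a sequence with $z_{t+1}\in\Phi(z_t,w_{t+1})$, $w_t=B(z_t,w_{t+1})$ and $\|w_t\|\le\|R\|/(1-\delta)$. Put $v_t=w_t(1)-w_t(0)$, and let $p_t$ be the mass using action $1$. The advantage of action $1$ is $b(v_{t+1}-k(z_t))$ for both types, and
$$z_{t+1}=l(z_t)+p_t/10,\qquad v_t=r(z_t)+bv_{t+1}.$$
In particular $|v_t|<2$.

In the last row everybody uses action $0$, so $v_t=r(z_t)$. In the third row, $\omega=v_t/b$ therefore equals $2p_t-1$. Optimality leaves three possibilities:
$$\omega=1\ge s,\qquad\omega=-1\le s,\qquad\text{or}\qquad\omega=s\in[-1,1].$$

Start at $z_1\in[0.1,0.2]$, and put $\tau=5(z_1-0.15)\in[-\frac14,\frac14]$. The successor lies in the third row, with $s=\tau-2+2p_1$. If $\omega<1/2$ there, then $p_1=0$ and $s<-1$, which forces $\omega=1$. If $\omega=1/2$, then $s=1/2>\tau$. Both are impossible, so $p_1=1$, $s=\tau$ and $v_2=b$. By the symmetric argument, every path from $z_1=0.3$ has $p_1=0$, $s=0$ and $v_2=-b$.

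Paths of games converging to this one have subsequences that converge coordinatewise to paths of this game. So in every nearby game:

- all paths from $[0.1,0.2]$ have $v_2>3b/4$ and begin with action $1$;
- all paths from $0.3$ have $v_2<-3b/4$ and begin with action $0$.

By the intermediate value theorem, some point of $[0.1,0.2]$ has the same successor as $0.3$. A signal-free MPE would give $V_2$ two different values at that successor. ∎

### B. Proof of part (b)

Let $\mathbf u,\mathbf v$ be an orthonormal basis of the zero-sum plane in $\mathbb R^3$. Put $\beta=1/100$, $b=\delta\beta$ and
$$z(s,\tau)=(\tfrac13,\tfrac13,\tfrac13)+\beta(s\mathbf u+\tau\mathbf v),\qquad F(s)=\max(-1,\min(1,2s)).$$
With $M(z)$ a linear map of the zero-sum plane, set
$$Q(\cdot|x,a,z)=l(z)+a\,m(z)+M(z)(\mathbf 1_x-z),\qquad R(x,a,z)=r(z)(x)-\delta a\,k(z).$$
In the following table, $s\in[-1,1]$.

| State | $l$ | $m$ | $k$ | $r$ | $(M\mathbf u,M\mathbf v)$ |
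|---|---|---|---|---|---|
| $z(\pm1,-1)$ | $z(-1,0)$ | $2\beta\mathbf u$ | $\pm\beta b$ | $0$ | $(0,0)$ |
| $z(s,0)$ | $z(s,1)$ | $2\beta\mathbf v$ | $2\beta s$ | $0$ | $(\beta\mathbf u,0)$ |
| $z(s,\tau)$, $\tau\in[1,3]$ | $z(F(s),0)$ | $0$ | $0$ | $(\tau-2)\mathbf u$ | $(0,\beta\mathbf u)$ |

Extend each coefficient continuously within the convex hull of its listed values. Then $Q>0$.

If mass $p$ uses action $1$, the next state is $l+pm$. The advantage of action $1$ is $\delta(\langle m,w\rangle-k)$. For zero-sum $\mathbf t$,
$$\langle\mathbf t,B(z,w)\rangle=\langle\mathbf t,r\rangle+\delta\langle M\mathbf t,w\rangle.$$

Suppose an MPE exists, and put $\omega_t(s)=\langle\mathbf u,V_t(z(s,0))\rangle$. From $z(s,0)$ the population moves to $z(s,1+2p)$. There $\langle\mathbf u,V_{t+1}\rangle=2p-1$ and $\langle\mathbf v,V_{t+1}\rangle=b\,\omega_{t+2}(F(s))$. Hence at $z(s,0)$,
$$\omega_t(s)=b\,\mathbb E(2p-1),\qquad\text{advantage of action }1=2b\,[\,b\,\omega_{t+2}(F(s))-s\,]. \tag{4}$$
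For $s\ge1/2$, the advantage is at most $-2b^3$, so $p=0$ and $\omega_t(s)=-b$ for all $t$. Induction on the number of doublings needed to reach $1/2$ extends this to all $s>0$. Likewise $\omega_t(s)=b$ for all $s<0$.

Now start at $z(\pm1,-1)$. The successor is $z(s,0)$ with $s=2p-1$, and the advantage is $2b[\omega_2(s)\mp b/2]$. If $s>0$ this forces $p=0$, and if $s<0$ it forces $p=1$. So $s=0$, both actions are used, and $\omega_2(0)=\pm b/2$. The two starting states contradict each other.

If rewards change by at most $\eta$, the identities (4) and the last advantage formula hold up to an absolute constant times $\eta$. These errors do not accumulate in the induction, because the first identity in (4) involves no later value. For $\eta$ small compared with $b^3$, the same contradiction follows. ∎

## VI. Conclusion

For a residual set of continuous discounted mean-field games, the current population state and a fresh public signal support an exact stationary equilibrium. Its value is continuous and is approached by exact finite-player equilibria.

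The theorem is an existence statement in the uniform topology. It gives no efficient algorithm, and it does not assert that every sequence of finite-player equilibria converges. Our perturbations are small but steep, so we leave open whether existence is also generic in the $C^1$ topology.

## Appendix A. One-step tools

**Lemma 4.** *(a) If $\gamma\in BR(L_zw+e)$ and $\gamma'\in BR(L_zw'+e')$, then*
$$\delta\langle\phi(z,\gamma')-\phi(z,\gamma),w'-w\rangle\ge-2\|e'-e\|.$$

*(b) Let $u:\Gamma\to\mathbb R^{\mathcal X\times\mathcal A}$ be continuous, let $D$ be open, and let $\phi(z,\gamma^0)\in D$. Either some $\gamma\in BR(u(\gamma))$ has $\phi(z,\gamma)\in D$, or some $\gamma$ with $\phi(z,\gamma)\in\partial D$ is a convex combination of $\gamma^0$ and an element of $BR(u(\gamma))$.*

*(c) Given $M,\eta>0$, the following holds whenever $|z-z'|$ is small enough. If $\|w\|\le M$ and $y\in\Phi(z,w)$, there are $w'$ and $y'\in\Phi(z',w')$ with $|y'-y|=|w'-w|<\eta$.*

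*Proof.* (a) Add the two optimality inequalities for each type, and average with weights $z(x)$.

(b) This is a Leray–Schauder alternative. Map $\gamma$ to $BR(u(\gamma))$ if $\phi(z,\gamma)\in D$, and to $\{\gamma^0\}$ if $\phi(z,\gamma)\notin\bar D$. On $\partial D$, use the convex hull of their union. Apply Kakutani's theorem.

(c) We use Minty's device. Write $y=\phi(z,\gamma)$ with $\gamma\in BR(L_zw)$, and put $e=L_zw-L_{z'}w$. Kakutani's theorem gives $y'\in\Phi(z',w')$ with $w'=w-(y'-y)$. By (a) at $z'$,
$$|y'-y|^2\le2\|e\|/\delta+\sqrt2\,|\phi(z',\gamma)-y|.$$
The right side tends to zero uniformly as $|z-z'|\to0$. ∎

**Lemma 5.** *Let $U,V$ be continuous and let $S\subset\mathcal Z$ be closed. Suppose that $U(z)\in\mathcal T_\varepsilon V(z)$ on $S$, and that every $\mathcal T_\varepsilon V(z)$ contains a point within $b$ of $U(z)$. Then $\mathcal T_\varepsilon V$ has a continuous selection $U'$ with $U'=U$ on $S$ and $\|U'-U\|\le b$.*

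*Proof.* The correspondence has convex values, and its graph is open by Lemma 4(c). So each point has a neighborhood on which $U+v$ is a selection, for a constant $v$ with $\|v\|\le b$. At points of $S$ take $v=0$. At other points take neighborhoods that miss $S$. Combine these by a partition of unity. ∎

For $G\in\mathcal G_q$, choose $q_0$ strictly between $q$ and the least entry of $Q$. Put
$$Y=\{z\in\mathcal Z:\min_xz(x)\ge q\},\qquad Y_0=\{z\in\mathcal Z:\min_xz(x)\ge q_0\}.$$
All successors lie in $Y_0\subset\operatorname{int}Y$. A *relocation* is a continuous map $\kappa:\mathcal Z\to\mathcal Z$ that maps $Y$ into $Y$ and is the identity outside $\operatorname{int}Y$. Its *size* is $\max_z|\kappa z-z|$.

**Lemma 6.** *For every relocation $\kappa$ of small enough size, there is a game $G^\kappa\in\mathcal G_q$ with*
$$\phi^\kappa(z,\gamma)=\phi(\kappa z,\gamma),\qquad BR(L^\kappa_zw)=BR(L_{\kappa z}w).$$
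*As the size tends to zero, $G^\kappa\to G$, and $B^\kappa(z,w)-B(\kappa z,w)\to0$ uniformly in $z$ and bounded $w$.*

*Proof.* Leave the game unchanged outside $Y$. On $Y$, let $o$ be the uniform distribution, put $t_x=(\kappa z)(x)/z(x)$, and set
$$R^\kappa(x,a,z)=t_xR(x,a,\kappa z),\qquad Q^\kappa(\cdot|x,a,z)=t_xQ(\cdot|x,a,\kappa z)+(1-t_x)o.$$
The first identity follows from $\sum_xz(x)(1-t_x)=0$. The second holds because each type's action values undergo a positive affine change. Finally, $t_x\to1$ uniformly. ∎

## Appendix B. Proof of Lemma 2

A *subdivision* means an iterated barycentric subdivision of $Y$. Its *cells* are its $d$-simplices, and its *skeleton* $S$ is the union of their boundaries. Put
$$E(S)=\bigcup_{\gamma\text{ pure}}f_\gamma(S).$$

**Step 0: general position.** By Lemma 1(b), small perturbations preserve stability. We first move $G$ by less than $\varepsilon/2$ so that its data are polynomial and no set $E(S)$ contains a segment.

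Approximate the data by polynomials. Then add to every row of $Q$ the same small zero-sum polynomial $P(z)$ of degree at most $m=2d$. This adds $P$ to each $f_\gamma$.

If $E(S)$ contains a segment, then by Baire's theorem the image of a single $(d-1)$-face under a single $f_\gamma+P$ contains one. That image then contains collinear points $y_1,\dots,y_m$ at which some coordinate takes distinct rational values.

Fix the face, $\gamma$, the coordinate and these values. The collinear tuples have $2(d-1)$ parameters. Their distinct preimages $z_i$, in the affine hull of the face, have $m(d-1)$ parameters. By interpolation, the equations $P(z_i)=y_i-f_\gamma(z_i)$ are $md$ independent conditions on $P$. Since $2(d-1)+m(d-1)<md$, the exceptional $P$ lie in a smooth image of a manifold of lower dimension than the space of polynomials. They form a null set. There are only countably many cases, so almost every $P$ works.

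**Constants.** Let $\zeta$ be a uniform stability constant, and put $M=\|c\|+4\|h\|/(1-\delta)+1$.

Suppose $z\in Y$, $\|w\|\le M$ and two actions of type $x$ are tied. The differences of their data satisfy $|\Delta R|\le\sqrt nM|\Delta Q|$. By the definition of $\mathcal G_q$ and compactness, $|\Delta Q|$ is bounded below. Also, $\Phi(z,w)$ contains two points that differ by $z(x)\Delta Q$. So there is $\ell_0>0$ such that, for every such tied $w$, each point of $\Phi(z,w)$ is an endpoint of a segment of length $\ell_0$ in $\Phi(z,w)$.

Choose $K$ with $2\delta^{K-1}\|h\|<\varepsilon/3$, and then $\eta$ with $2K\eta<\varepsilon/3$. Choose $\rho\le\ell_0$ so small that:

- $\mathcal U(y')\subset\mathcal U^\zeta(y)$ whenever $|y-y'|\le4\rho$;
- every relocation of size at most $(K+3)\rho$ gives a game $G^\kappa\in\mathcal G_q$ within $\varepsilon/2$ of $G$, with $\|B^\kappa(z,w)-B(\kappa z,w)\|\le\varepsilon/3$ for $\|w\|\le M$.

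For all sufficiently small $\tau>0$, ties transfer between nearby states in the following sense.

> **(T)** Let $z,z'\in Y$ with $|z-z'|\le\tau$. Let $w'$ be tied at $z'$, with $\|w'\|\le M-1$, and let $y'\in\Phi(z',w')$. Then there is $w$ with $\|w-w'\|<\eta$ and $\|B(z,w)-B(z',w')\|<2\eta$, such that $\Phi(z,w)\cap\bar D(y',3\rho)$ contains a segment of length $\rho$.

To see this, take a segment of length $\rho$ from $y'$ in $\Phi(z',w')$. It contains a point $y^*$ at distance at least $\rho/(3|\mathcal A|^n)$ from every $f_\gamma(z')$. Apply Lemma 4(c) to $(y^*,w')$. For small $\tau$, the resulting point $y\in\Phi(z,w)$ is within $\rho$ of $y^*$ and differs from every $f_\gamma(z)$. So $w$ is tied at $z$, and a segment of length $\rho$ starts at $y$.

**Step 1: a relaxed solution.** Cover $Y$ by the interiors, relative to $Y$, of finitely many compact convex sets $O_j\subset Y$ of diameter at most $\tau$. Pick $z_j\in O_j$ and a subordinate partition of unity $\psi_j$.

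Let $\lambda$ be a subprobability vector on the pure prescriptions, and let $\|v\|\le\|R\|+M$. Define
$$A(\lambda,v,U)(z)=v+\sum_\gamma\lambda(\gamma)B(z,U(f_\gamma z)).$$
Let $\Pi_z$ be coordinatewise projection onto $\mathcal U(z)$. For a parameter $p=(\lambda_j,v_j)_j$, the equation
$$U(z)=\Pi_z\sum_j\psi_j(z)A(\lambda_j,v_j,U)(z),\qquad z\in Y,$$
is the fixed-point equation of a $\delta$-contraction on continuous functions. Its solution $U_p$ lies in the tube and depends continuously on $p$.

Define two kinds of *atoms* for $(j,p)$:

- the pair $(\mathbf 1_\gamma,0)$, where $\gamma$ is pure and $\gamma\in BR(L_zU_p(f_\gamma z))$ for every $z\in O_j$;
- the pair $(0,B(z',U_p(y')))$, where $z'\in O_j$, $y'\in\Phi(z',U_p(y'))$, and $U_p(y')$ is tied at $z'$.

Let $\Psi_j(p)$ consist of the convex combinations $(\lambda,v)$ of atoms for which $A(\lambda,v,U_p)(z)\in\mathcal U(z)$ on all of $O_j$. This correspondence has convex values and closed graph.

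We claim that $\Psi_j(p)$ is nonempty if $\tau$ is small, uniformly in $p$. Apply stability at $z_j$ with $W(\gamma)=U_p(\phi(z_j,\gamma))$ and $e=0$. This gives equilibria $\gamma_i$ and weights $\mu_i$. Assign an atom to each $\gamma_i$ as follows.

1. If $\gamma_i$ is not pure, use the second kind, with $z'=z_j$ and $y'=\phi(z_j,\gamma_i)$.
2. If $\gamma_i$ is pure and is a best reply throughout $O_j$, use the first kind.
3. Otherwise, the set of $z\in O_j$ at which $\gamma_i$ is a best reply has a boundary point $z'$ in the connected set $O_j$. There $\gamma_i$ is a best reply but not the only one. Use the second kind, with $y'=f_{\gamma_i}(z')$.

Combine these atoms with the weights $\mu_i$. For $z\in O_j$, the resulting value of $A$ has the form $\sum_i\mu_iB(z'_i,w_i)$ with $z_i'\in O_j$. If $\gamma_i$ is not pure, then $w_i=W(\gamma_i)$. If it is pure, then
$$w_i\in\mathcal U(f_{\gamma_i}z'_i)\subset\mathcal U^\zeta(f_{\gamma_i}z_j)$$
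for small $\tau$. By (3) and uniform continuity of $B,c,h$, the value lies in $\mathcal U(z)$. This proves the claim, and we fix such a $\tau$.

Kakutani's theorem gives $p\in\prod_j\Psi_j(p)$. Put $U_0=U_p$. The projection is inactive at this fixed point. Hence, for each $z\in Y$, the vector $U_0(z)$ is a convex combination of terms of two kinds:

- *pure terms* $B(z,U_0(f_\gamma z))$, with $\gamma\in BR(L_zU_0(f_\gamma z))$;
- *tie terms* $B(z',U_0(y'))$, with $|z'-z|\le\tau$, $y'\in\Phi(z',U_0(y'))$ and $U_0(y')$ tied at $z'$.

Extend $U_0$ continuously to $\mathcal Z$ within the tube.

**Step 2: realizing the tie terms on a skeleton.** Choose a subdivision whose cells have diameter at most $\rho$, and such that $U_0$ oscillates by at most $\eta$ on each cell. Let $S_1$ be its skeleton, and put $E=E(S_1)\cup(\mathcal Z\setminus\operatorname{int}Y)$.

By Step 0 and compactness, there is $\ell>0$ such that every segment of length $\rho$ in $Y_0$ has a subsegment of length $\ell$ at distance at least $\ell$ from $E$.

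Choose finitely many points $y_i\in Y$ such that every $y'\in Y$ has an index $i$ with $|y_i-y'|\le\rho$ and $\|U_0(y_i)-U_0(y')\|<\eta$. Choose periodic Lipschitz functions $\pi_i:\mathbb R\to[0,1]$ with disjoint supports, each attaining the value $1$ in every interval of length $\ell^2/4$. With $\chi(y)=\min(1,\operatorname{dist}(y,E)/\ell)$, set
$$\kappa_0(y)=y+\chi(y)\sum_i\pi_i(|y|^2)\,\frac{y_i-y}{\max(1,|y_i-y|/(4\rho))}.$$
This is a Lipschitz relocation of size at most $4\rho$, and it fixes $E$ pointwise. On a segment of length $\ell$, the function $|y|^2$ varies by at least $\ell^2/4$. Therefore every segment of length $\rho$ in $Y_0\cap\bar D(y_i,4\rho)$ contains a point that $\kappa_0$ maps to $y_i$.

Put $V_0=U_0\circ\kappa_0$, and let $z\in S_1$. Each pure term of $U_0(z)$ comes from an exact option for $V_0$, because $\kappa_0$ fixes $f_\gamma(z)$. For a tie term, (T) supplies a vector $w$ and a segment in $\Phi(z,w)$. Some point $y$ of this segment is mapped to the point $y_i$ associated with $y'$. Then $\|w-V_0(y)\|<2\eta$. Thus
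$$U_0(z)\in\mathcal T_{2\eta}V_0(z)\qquad\text{for }z\in S_1.$$

Also $V_0(y)\in\mathcal U^\zeta(y)$ for all $y$. By stability, $\mathcal TV_0(z)$ meets $\mathcal U(z)$ for every $z$. Lemma 5 gives a continuous selection $U_1$ of $\mathcal T_{2\eta}V_0$, with $U_1=U_0$ on $S_1$ and $\|U_1-U_0\|\le2\|h\|$.

**Step 3: contracting the remaining error.** Inductively we construct continuous functions $U_k$, skeletons $S_k$ and Lipschitz relocations $\kappa_k$. Write $V_k=U_k\circ\kappa_k$. For $k\ge1$ we require:

1. $\kappa_{k-1}$ has size at most $(k+3)\rho$;
2. the cells of $S_k$ have diameter at most $\rho$, and $U_{k-1}$ oscillates by at most $\eta$ on each;
3. $U_k$ is a selection of $\mathcal T_{2k\eta}V_{k-1}$;
4. $U_k=U_{k-1}$ on $S_k$, and $\|U_k-U_{k-1}\|\le2\delta^{k-1}\|h\|$.

Step 2 is the case $k=1$. Given stage $k$, choose $S_{k+1}$ to satisfy condition 2 for $U_k$.

By the area formula [24], a Lipschitz map from a compact subset of $\mathbb R^d$ to $\mathbb R^d$ has finite fibers over almost every point. Also, $\kappa_{k-1}(E(S_{k+1}))$ is null. So we can pick an interior point $b_C$ in each cell $C$ of $S_k$ such that the set
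$$F=\kappa_{k-1}^{-1}(\{b_C\}_C)$$
is finite and misses $E(S_{k+1})$. Surround the points of $F$ by open balls whose closures are disjoint, lie in $Y$ and miss $E(S_{k+1})$. Take them so small that $V_{k-1}$ oscillates by at most $\eta$ on each closure.

Let $g_C$ be the gauge of $C$ about $b_C$, so that $g_C=1$ on $\partial C$. For small $t>0$, define
$$\sigma(y)=b_C+\frac{y-b_C}{\max(g_C(y),t)}\qquad(y\in C),$$
and let $\sigma$ be the identity outside $Y$. This Lipschitz relocation preserves each cell. It sends everything in $Y$, except small neighborhoods of the points $b_C$, to $S_k$.

Put $\kappa_k=\sigma\circ\kappa_{k-1}$, which satisfies condition 1. For small $t$, it maps every point of $Y$ outside the chosen balls into $S_k$. Hence $\Delta=(U_k-U_{k-1})\circ\kappa_k$ vanishes on $Y$ outside the balls, and
$$\|\Delta\|\le2\delta^{k-1}\|h\|,\qquad\|V_k-V_{k-1}-\Delta\|\le\eta. \tag{5}$$

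Let $(y,w)$ be a $2k\eta$-option for $V_{k-1}$ at $z$. If $y$ lies in no ball, put $y'=y$. If $y$ lies in a ball $D$, apply Lemma 4(b) with
$$u(\gamma)=L_z\big(w+\Delta(\phi(z,\gamma))\big)$$
and with $\gamma^0\in BR(L_zw)$ leading to $y$. On $\partial D$ we have $\Delta=0$, and $BR(L_zw)$ is convex. So the second alternative of that lemma also gives a fixed point.

In every case we obtain $y'\in\Phi(z,w')$ with $w'=w+\Delta(y')$, where $y'=y$ or both points lie in $\bar D$. By (5), the pair $(y',w')$ is a $2(k+1)\eta$-option for $V_k$, and
$$\|B(z,w')-B(z,w)\|\le2\delta^k\|h\|.$$

If $z\in S_{k+1}$, we can even keep $w'=w$. Indeed, the convex set $\Phi(z,w)$ contains some $f_\gamma(z)$, which lies outside $\bar D$. So it meets $\partial D$, and we take $y'$ there.

Apply these replacements to the options representing $U_k(z)$. Then $\mathcal T_{2(k+1)\eta}V_k(z)$ always contains a point within $2\delta^k\|h\|$ of $U_k(z)$, and it contains $U_k(z)$ itself on $S_{k+1}$. Lemma 5 yields $U_{k+1}$ satisfying conditions 3 and 4.

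**Step 4: conclusion.** Put $\kappa=\kappa_{K-1}$ and $V=U_{K-1}\circ\kappa$. Then $V(z)$ is within $\varepsilon/3$ of $U_K(\kappa z)\in\mathcal T_{2K\eta}V(\kappa z)$.

Summing condition 4 gives $\|U_{K-1}-c\|\le3\|h\|/(1-\delta)$. We may also require, when choosing $\rho$, that $\|c\circ\kappa-c\|\le\|h\|$. This gives the stated bound on $\|V-c\|$, and shows that all the options involved have $\|w\|\le M$.

By Lemma 6, the options of $G^\kappa$ at $z$ are those of $G$ at $\kappa z$, and their values differ by at most $\varepsilon/3$. So $V$ is an $\varepsilon$-solution for $G^\kappa$. ∎

## Appendix C. Proof of Lemma 3

We need separated balls that block all segments, as in Pólya's orchard problem.

**Lemma 7.** *Let $F\subset Y_0$ and $\Omega$ be finite sets, and let $\ell>0$. For all small $r$ there is a finite set of points of $Y_0$, colored by $\Omega$, with these properties. The points are more than $7r$ from each other and from $F$. Every segment of length $\ell$ in $Y_0$ passes within $r/4$ of a point of each color.*

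*Proof.* Let $\Lambda$ be a maximal $r/8$-separated subset of $Y_0$. It has $O(r^{-d})$ points, and a closed ball of radius $7r$ contains at most $C=C(d)$ of them. Label these points independently and uniformly with a color or a blank. Keep a colored point if it is more than $7r$ from $F$ and all other points within $7r$ are blank.

Consider a segment of length at least $\ell/2$ with endpoints in $\Lambda$. Within $r/8$ of it there are at least $\ell/(30r)-|F|$ points of $\Lambda$ that are more than $14r$ apart and more than $7r$ from $F$. Independently, each is kept with a specified color with probability at least $(|\Omega|+1)^{-C}$.

So the probability of missing that color is exponentially small in $1/r$. A union bound handles all colors and all $O(r^{-2d})$ such segments. Every segment of length $\ell$ in $Y_0$ is within Hausdorff distance $r/8$ of one of them. ∎

**Step 1: finitely many reference states.** Choose $\rho>0$ so that $V$ changes by at most $\varepsilon$ over distances at most $2\rho$. Require also that every relocation of size at most $2\rho$ gives a game $G^\kappa\in\mathcal G_q$ within $\varepsilon$ of $G$, with
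$$\|B^\kappa(z,w)-B(\kappa z,w)\|\le\varepsilon\qquad\text{for }\|w\|\le\|V\|+\varepsilon.$$

Take a finite $\rho$-net of $Y$. At each net point $s$, fix weights $\mu_i$ and $\varepsilon$-options $(y_i,w_i)$ representing $V(s)$. Move $w_i$ straight toward $V(y_i)$, stopping at the first tied vector or at $V(y_i)$. The pairs remain $\varepsilon$-options, and
$$\Big\|V(s)-\sum_i\mu_iB(s,w_i)\Big\|\le2\varepsilon. \tag{6}$$
Each option is now either tied or *strict*. Strict means that $w_i=V(y_i)$ and the best reply is unique. Let $F$ be the finite set of successors $y_i$ of strict options.

For a tied option, move $y_i$ slightly into the relative interior of $\Phi(s,w_i)$, avoiding the points $f_\gamma(s)$ and keeping $\|w_i-V(y_i)\|<\varepsilon$. Let $T_i\ne\{0\}$ be the linear space parallel to this polytope. For $w$ near $w_i$, the set $\Phi(s,w)$ is the face of $\Phi(s,w_i)$ that maximizes $\langle\cdot,w-w_i\rangle$.

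Hence there is $\nu\in(0,\min(\varepsilon,\rho)]$ with the following properties, for all these options and all $w$ with $|w-w_i|\le\nu$.

- **(P1)** If the option is strict, or if it is tied and $w-w_i\in T_i^\perp$, then $BR(L_sw)=BR(L_sw_i)$.
- **(P2)** If it is tied and $\Phi(s,w)$ meets $\bar D(y_i,\nu)$, then $w-w_i\in T_i^\perp$.
- **(P3)** If it is tied, $\bar D(y_i,\nu)$ contains no point $f_\gamma(s)$, and $\Phi(s,w_i)$ contains a segment of length $\nu$ starting at $y_i$.

Put
$$\beta=\frac{\nu}{8\sqrt n},\qquad\eta=\frac{\beta}{16\sqrt n},\qquad J=2^{n|\mathcal A|},\qquad\ell=\min(\rho/J,\nu/2).$$

**Step 2: the tube and the game.** Let $\Omega$ be a finite Euclidean $\beta/8$-net of the cube $\{w:\|w\|\le\|V\|+H+2\varepsilon\}$. Apply Lemma 7 with $r\le\min(\rho/6,\nu/4)$. Retain only those points $b$ whose color $\omega_b$ satisfies $\|\omega_b-V(b)\|\le H+4\varepsilon$.

Call the retained points and the points of $F$ *centers*. For small $r$, the closed balls of radius $3.5r$ about the centers are disjoint and lie in $\operatorname{int}Y$.

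Choose a continuous $h$ with values in $[\eta,H]$. Let it equal $\eta$ on the $2r$-balls about all centers, and $H$ outside the open $3r$-balls. About each colored center, set
$$c(y)=\omega_b-\beta(y-b)/r\qquad\text{for }|y-b|\le r. \tag{7}$$
Let $c=V$ outside the colored $2r$-balls. In between, interpolate by convex combinations of (7) and $V$. Then
$$\|c(y)-V(y)\|+h(y)\le H+6\varepsilon\qquad\text{for all }y. \tag{8}$$

Let $\kappa$ map each closed $3r$-ball to a net point within $\rho$ of its center. Interpolate to the identity outside the $3.5r$-balls. This is a relocation of size at most $2\rho$.

On each closed $3r$-ball, use the options of the corresponding net point to define
$$g(z)=V(z)-\sum_i\mu_iB^\kappa(z,w_i).$$
By (6), $\|g\|\le4\varepsilon$ there. Extend $g$ continuously to $\mathcal Z$ with the same bound.

Obtain $G'$ from $G^\kappa$ by adding $(c-V+g)(z)(x)$ to every reward of type $x$. This changes no best reply. The game $G'$ lies in $\mathcal G_q$, within $H+11\varepsilon\le2H$ of $G$. From now on $L',B',\phi',\Phi'$ and all tests refer to $G'$. On the closed $3r$-balls,
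$$c(z)=\sum_i\mu_iB'(z,w_i). \tag{9}$$

Fix $z$. It remains to prove $\zeta$-stability at $z$ for sufficiently small $\zeta\le\eta$.

**Step 3: a tie can be realized in every test.** We claim the following.

> Suppose $\|w-V(y_0)\|\le H+2\varepsilon$, and $I\subset\Phi'(z,w)\cap\bar D(y_0,\rho)$ is a segment of length $\ell$. If $2\zeta<7\delta\beta r/16$, every $\zeta$-test has an equilibrium $\gamma$ with $\operatorname{dist}(\phi'(z,\gamma),I)\le2r$ and $|W(\gamma)-w|\le2\beta$.

By Lemma 7, there are $y\in I$ and a colored point $b$ with $|y-b|\le r/4$ and $|\omega_b-w|\le\beta/8$. This point was retained. Apply Lemma 4(b) to $D(b,r)$, with $\gamma^0\in BR(L'_zw)$ leading to $y$.

If $\phi'(z,\gamma)=b+ru$ with $|u|=1$, then (7) gives
$$\phi'(z,\gamma)-y=r(u+u_1),\qquad W(\gamma)-w=-\beta(u+u_2),\qquad|u_1|,|u_2|\le\tfrac14.$$
The inner product of these two vectors is at most $-7\beta r/16$. In the boundary alternative, Lemma 4(a) makes it at least $-2\zeta/\delta$. That alternative is therefore impossible. So an equilibrium leads into $D(b,r)$, and (7) gives the claim.

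**Step 4: stability outside the closed $3r$-balls.** Here $c(z)=V(z)$ and $h(z)=H$. Take weights and $\varepsilon$-options $(y_i,w_i)$ representing $V(\kappa z)$ in $G$. Then
$$y_i\in\Phi'(z,w_i),\qquad\Big\|V(z)-\sum_i\mu_iB'(z,w_i)\Big\|\le7\varepsilon.$$
We show that, for each $i$, every test has an equilibrium whose successor is within $2\rho$ of $y_i$. Put $K_i=\{w:\|w-V(y_i)\|\le H+2\varepsilon\}$.

*Case 1: $\Phi'(z,w)\not\subset D(y_i,\rho)$ for some $w\in K_i$.* As the continuation moves along the segment from $w_i$ to $w$, at most $J$ different polytopes $\Phi'(z,\cdot)$ occur. Their union is connected, by upper hemicontinuity. Their distances from $y_i$ thus form at most $J$ intervals covering $[0,\rho]$. So one of these polytopes contains a segment of length $\rho/J$ in $\bar D(y_i,\rho)$, and Step 3 applies.

*Case 2: $\Phi'(z,w)\subset D(y_i,\rho)$ for all $w\in K_i$.* By compactness, if $\zeta$ is small, all best replies to $L'_zw+e$ with $w\in K_i$ and $\|e\|\le\zeta$ also lead into $D(y_i,\rho)$.

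Let $D$ be the union of this ball with all the open $3r$-balls that meet its closure. Then $\bar D\subset\bar D(y_i,2\rho)$, and $\partial D$ misses every open $3r$-ball. So $W(\gamma)\in K_i$ whenever $\phi'(z,\gamma)\in\partial D$.

Apply Lemma 4(b) with $\gamma^0$ leading to $y_i$. In the boundary alternative, a point of $\partial D$ would be a convex combination of points of $D(y_i,\rho)\subset D$. This is impossible, so the required equilibrium exists.

In either case, let $w_i'$ be any vector in $\mathcal U^\zeta$ at the successor found. By (8), $\|w_i'-w_i\|\le H+9\varepsilon$. Therefore
$$\Big\|\sum_i\mu_iB'(z,w'_i)-c(z)\Big\|\le\delta H+16\varepsilon=H-\varepsilon,$$
which proves (3).

**Step 5: stability on the closed $3r$-balls.** Here $\kappa z$ is a net point $s$, and $G'$ has at $z$ the best replies and successors that $G$ has at $s$. We treat the terms of (9) one at a time.

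For a strict option, $c(y_i)=w_i$ and $h(y_i)=\eta$. By (P1), for small $\zeta$ its pure prescription is an equilibrium of every test. Any continuation in $\mathcal U^\zeta(y_i)$ gives a value within $\delta(\eta+\zeta)$ of $B'(z,w_i)$.

For a tied option, let $(t_j)$ be an orthonormal basis of $T_i^\perp\subset\mathbb R^n$. By (P1) and (P3), Step 3 applies to each vector $w_i\pm\frac\nu2t_j$, with a segment starting at $y_i$. We obtain equilibria $\gamma_{j,\pm}$ whose successors lie in $\bar D(y_i,\nu)$ and which satisfy
$$\big|W(\gamma_{j,\pm})-w_i\mp\tfrac\nu2t_j\big|\le2\beta<\frac{\nu}{2\sqrt n}. \tag{10}$$
By (P3), none of them is pure. By (P2) and compactness, the distance from $W(\gamma_{j,\pm})-w_i$ to $T_i^\perp$ is $o(1)$ as $\zeta\to0$, uniformly over tests.

Project the vectors $W(\gamma_{j,\pm})-w_i$ onto $T_i^\perp$. By (10), every unit vector of $T_i^\perp$ has positive inner product with one of the projections. Hence $0$ lies in their convex hull. By (P1), the map $B'(z,\cdot)$ is affine on the $\nu$-ball about $w_i$ in $w_i+T_i^\perp$. So a convex combination of the values $B'(z,W(\gamma_{j,\pm}))$ is within $o(1)$ of $B'(z,w_i)$.

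Combining all the options with the weights $\mu_i$ gives a value within $\delta(\eta+\zeta)+o(1)$ of $c(z)$. For small $\zeta$, this is at most $\eta-\zeta\le h(z)-\zeta$. This proves (3). ∎

## Appendix D. Proof of Theorem 3(b)

Let $G\in\mathcal G_q$, and let $\mathcal U$ be $\zeta$-stable at every state. We show that, for all large $N$, there is a symmetric stationary MPE with values in $\mathcal U$. Applying this to the tubes $(c_k,h_k)$, with $k=k(N)\to\infty$ slowly, proves (b).

Fix $U\in\prod_{z\in\mathcal Z_N}\mathcal U(z)$ and $z\in\mathcal Z_N$. For a type $x$ with $z(x)>0$, let $S_x$ be the vector counting the next types of the $N-1$ opponents of a type-$x$ player, when they follow $\gamma$. Put
$$W_x(\gamma)(x')=\mathbb E\,U\big((S_x+\mathbf 1_{x'})/N\big)(x').$$
Fix a type $x_0$ that is present, and put $W=W_{x_0}$. For absent types, put $W_x=W$. A player's action values are
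$$u(\gamma)(x,a)=\big(L_zW_x(\gamma)\big)(x,a),$$
and they are continuous in $(U,\gamma)$.

Two estimates hold uniformly in $U$, $z$ and $\gamma$. First,
$$\mathbb E\,|(S_x+\mathbf 1_{x'})/N-\phi(z,\gamma)|=O(N^{-1/2}).$$
Since the tube is continuous and its values are boxes, $W(\gamma)\in\mathcal U^\zeta(\phi(z,\gamma))$ for large $N$.

Second, $\|W_x-W\|=O(N^{-1/2})$. Indeed, for present $x\ne x_0$, both $S_x$ and $S_{x_0}$ equal the count $S$ of the same $N-2$ players plus an independent unit vector. Fix types $i\ne j$. Since $Q>q$, each player's transition can be generated so that, with probability $2q$, it is a fair coin toss between $i$ and $j$. Condition on the set of $m$ players who toss and on all other transitions. The total variation distance between $S+\mathbf 1_i$ and $S+\mathbf 1_j$ is then that between a $\mathrm{Bin}(m,\frac12)$ variable and its unit shift, which is $O((m+1)^{-1/2})$. Averaging over $m\sim\mathrm{Bin}(N-2,2q)$ gives the estimate.

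Thus $(W,u-L_zW)$ is a $\zeta$-test for large $N$. By (3), the set
$$\Sigma_z(U)=\mathcal U(z)\cap\mathrm{co}\Big\{\big(\max_au(\gamma)(x,a)\big)_x:\gamma\in BR(u(\gamma))\Big\}$$
is nonempty. It is convex and has closed graph in $U$. Kakutani's theorem gives $V^N$ with $V^N(z)\in\Sigma_z(V^N)$ for all $z\in\mathcal Z_N$.

At each $z$, let the public signal select among the one-step equilibria with weights representing $V^N(z)$. Against this rule, $V^N$ satisfies each player's Bellman equation and the prescribed actions attain the maximum. The rule is therefore an exact symmetric stationary MPE with value $V^N$. ∎
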